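\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{Global Convergence Without Lipschitz Gradient:\\
Deep Linear Networks with Aligned Data and Small Initialization}
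\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a deep linear network is a basic problem without Lipschitz gradient. The general theory for such problems guarantees only approximate stationarity, and the loss has degenerate saddle points that strict saddle arguments do not exclude. We prove that for every depth $m\ge3$ and all widths, bottlenecks included, gradient descent started at $\alpha\theta$ converges to a global minimizer for almost every direction $\theta$ and every sufficiently small scale $\alpha$. The data are assumed to have aligned covariances with spectral gaps, as is the case for generic regression with whitened inputs and for the generic linear autoencoder. No balancing, regularization or noise is used, and the admissible stepsizes do not depend on $\alpha$. We also determine the trajectory as $\alpha\to0$: the network visits the best approximations of ranks $0,1,2,\dots$ in order, and we identify the limiting transition times. When the rank of the target is at least the smallest layer width, an $\epsilon$-optimal point is found in $O(\alpha^{2-m}+\log(1/\epsilon))$ iterations, with a constant depending on the problem, the stepsize range and $\theta$.
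\end{abstract}

\section{Introduction}
We study the least squares loss of a linear network with $m\geq3$ layers,
\begin{equation}\label{prob}
\min_{x=(W_1,\dots,W_m)} f(x):=\tfrac12\big\|W_m\cdots W_1X-Y\big\|^2,\qquad W_j\in\RR^{n_j\times n_{j-1}}.
\end{equation}
Its level sets are unbounded and its gradient is only locally Lipschitz. Two instances motivate us.

\begin{example}[Linear autoencoder]\label{ex:ae}
Here $Y=X$, and $XX^\top$ has distinct positive eigenvalues. A narrow hidden layer forces the network to compress its input.
\end{example}

\begin{example}[Supervised training with whitened inputs]\label{ex:sup}
Here $XX^\top=I$, and $YX^\top\neq0$ has distinct nonzero singular values. The case $X=I$ is deep matrix factorization.
\end{example}

Zhang and Hong \cite{ZH} use linear autoencoders and supervised linear networks to test their sequential local optimization (SLO) framework. Their theory confines the iterates to a ball of radius $O(\epsilon^{-1/2})$. For \eqref{prob} it gives $\|\nabla f\|^2\le\epsilon$ after $O(\epsilon^{-m})$ gradient steps. It does not say which stationary point is found. In their experiments with small random initial weights, some runs reach the optimal value to machine precision and others stop on a plateau. We ask whether these plateaus are traps, how long they last, and whether plain gradient steps solve the problem. \vspace{0.2cm}

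\noindent\textbf{Existing Works.}
All local minimizers of \eqref{prob} are global under standard assumptions \cite{BH,Kaw}. With two layers the saddles are strict, and gradient descent (GD) avoids them \cite{Lee}; see \cite{ZP} for recent rates. With $m\ge3$ layers there are also non-strict saddles, at which the network computes the best approximation of a rank that is too small \cite{AMG}. That gradient flow nevertheless finds a global minimizer from almost every start is conjectured in \cite{CLC}. The results we know of in this direction have the following limitations.\vspace{0.15cm}

\noindent\textbf{(1).} Results for almost every start give optimality among matrices of \emph{some} rank, which is not identified \cite{BRTW,NRT}. They allow convergence to the non-strict saddles.\vspace{0.15cm}

\noindent\textbf{(2).} Global convergence theorems restrict the architecture or the start. They require, for instance, nearly balanced layers and an initial loss below that of every rank-deficient matrix \cite{ACGH}, very wide layers \cite{DH}, a layer of width one \cite{Eft}, or four layers with a balancing regularizer \cite{LXGFD}.\vspace{0.15cm}

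\noindent\textbf{(3).} For small initial weights, training is expected to move from saddle to saddle and gain one rank at a time. This can be computed for initial weights aligned with the data \cite{SMG,GBL}, and it has been proved for two-layer models \cite{LLL,JLLDL}. For deep networks with unaligned weights, the first escape is analyzed in \cite{JGSHG,KH}, and the later stages are conjectured in \cite{JGSHG}. See \cite{AGF,YGG} for related small initialization limits in other models.\vspace{0.2cm}

\noindent\textbf{Contributions.}
The following results hold for all depths $m\ge3$ and all widths, under a data assumption that covers both examples (Assumption \ref{ass}).
\begin{itemize}
\item For $\theta$ in an open set of full measure and all small $\alpha$, GD from $\alpha\theta$ converges to a global minimizer. The stepsize bound depends only on the data and the architecture.
\item We prove the complete saddle-to-saddle description as $\alpha\to0$. The transition times are sums of blow-up times of explicit polynomial differential equations.
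\item The iterates stay in a compact set independent of $\epsilon$. If the target rank is at least the smallest width, $f-f^*\le\epsilon$ holds after $O(\alpha^{2-m}+\log(1/\epsilon))$ iterations. The order $\alpha^{2-m}$ is exact.
\end{itemize}

The difficulty is that the randomness is used only once. The weights that must trigger a later escape have already passed through all earlier ones, and could have been steered into a set from which no escape occurs. We exclude this with two facts. First, the dynamics near each saddle are governed by a harmonic polynomial, whose gradient flow preserves volume, so almost every small configuration escapes. Second, the map from one small configuration to the one left over after its escape is a submersion. Exceptional sets at later stages therefore pull back to null sets of initial directions.

\section{The setting and the main theorem}
\subsection{The basic assumptions}
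We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\sigma_i$ for singular values, and $\ee$ for the first coordinate vector. Let $W_{j:i}=W_j\cdots W_i$, with an empty product equal to $I$, and let $W=W_{m:1}$.

\begin{assumption}[Aligned data with gaps]\label{ass}
In suitable orthonormal bases of the input and output spaces, $\Lambda:=XX^\top$ is diagonal with entries $\lambda_i>0$, and $S:=YX^\top\ne0$ is rectangular diagonal with entries $s_1\ge s_2\ge\dots\ge0$. With $r_*:=\min\{\rank S,n_1,\dots,n_{m-1}\}$,
\[
s_i>s_l\quad\text{and}\quad s_i^2/\lambda_i>s_l^2/\lambda_l\qquad\text{whenever } i\le r_*\text{ and } l>i .
\]
\end{assumption}

We work in these bases. Up to a constant, $f=\frac12\|W\Lambda^{1/2}-S\Lambda^{-1/2}\|^2$. By the Eckart--Young theorem, for $r\le r_*$ the unique best product of rank at most $r$ is
\[
W^{(r)}:=\diag(s_1/\lambda_1,\dots,s_r/\lambda_r,0,\dots,0).
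\]
Let $f_r$ be its loss. Then $f_0>f_1>\dots>f_{r_*}=f^*:=\min f$.

A \emph{rotation} replaces each $W_j$ by $U_j^\top W_jU_{j-1}$, with $U_j$ orthogonal and $U_0,U_m$ identities. Rotations preserve $W$ and commute with gradient steps.

\subsection{The method and its convergence}
A \emph{run} is a sequence
\begin{equation}\label{gd}
x^0=\alpha\theta,\qquad x^{k+1}=x^k-\eta_k\nabla f(x^k),\qquad \eta_k\in[\underline\eta,\bar\eta].
\end{equation}
The stepsizes may be chosen adaptively. This covers constant stepsizes and Armijo backtracking from a fixed trial stepsize at most $\bar\eta$. It also covers the truncated gradient method of \cite{ZH} with a fixed truncation radius and bounded Lipschitz estimates of at least $1/\bar\eta$. The \emph{rescaled time} of iteration $k$ is $t(k):=\alpha^{m-2}\sum_{i<k}\eta_i$.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and let Assumption \ref{ass} hold. There are $\bar\eta>0$ and an open set $\cG$ of full Lebesgue measure, depending only on the data and the architecture, with the following property. Every $\theta\in\cG$ determines times $0=t_0<t_1<\dots<t_{r_*}<t_{r_*+1}=\infty$ such that, for any fixed $\underline\eta\in(0,\bar\eta]$:
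\begin{enumerate}
\item[(i)] There is $\alpha_0>0$ such that every run with $0<\alpha\le\alpha_0$ converges to a global minimizer of $f$.
\item[(ii)] For $0\le r\le r_*$ and compact $J\subset(t_r,t_{r+1})$, we have $W(x^k)\to W^{(r)}$ as $\alpha\to0$, uniformly over all runs and all $k$ with $t(k)\in J$.
\item[(iii)] If $\rank S\ge\min_{0\le j\le m}n_j$, there is $C$ such that every run with $\alpha\le\alpha_0$ satisfies $f(x^k)-f^*\le\epsilon$ for all $\epsilon\in(0,1)$ and $k\ge C(\alpha^{2-m}+\log(1/\epsilon))$.
\end{enumerate}
The constants $\alpha_0$ and $C$ may depend on the problem, on $\theta$ and on $\underline\eta$.
\end{theorem}

In particular, suppose that $\theta$ has a density, as with Gaussian or uniform entries. Then GD with a fixed stepsize $\eta\le\bar\eta$ converges to a global minimizer with probability tending to one as $\alpha\to0$.

The proof is completed in Section \ref{sec:proof}. It uses three classical results.
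\begin{enumerate}
\item[(F1)] \emph{\L ojasiewicz inequality} \cite{Loj,AMA}. For an analytic function $h$, a compact set and a value $h_0$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla h\|\ge c|h-h_0|^{1-\vartheta}$ at all points of the set where $|h-h_0|$ is small enough. Analytic gradient flows on a sphere converge.
\item[(F2)] \emph{Strict saddle avoidance} \cite{Lee,BRTW}. For the gradient ascent flow of a smooth function on a sphere, only a null set of points converges to critical points whose Hessian has a positive eigenvalue.
\item[(F3)] \emph{Attracting manifolds of equilibria} \cite{Fen}. Let $\cE$ be a manifold of equilibria of a smooth vector field. Suppose that at each of its points the Jacobian has $\operatorname{codim}\cE$ eigenvalues with negative real part. Then trajectories starting near a point of $\cE$ converge exponentially to points of $\cE$, and the limit is a $C^1$ function of the starting point.
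\end{enumerate}

\subsection{Confinement and length estimates}
Put $R=S-W\Lambda$, $g=\|\nabla f\|$ and $G_j=-\nabla_{W_j}f=W_{m:j+1}^\top RW_{j-1:1}^\top$. For a hidden layer $1\le j\le m-1$, define $T_j=W_{m:j+2}^\top RW_{j-1:1}^\top$. Then
\begin{equation}\label{GT}
G_j=W_{j+1}^\top T_j,\qquad G_{j+1}=T_jW_j^\top .
\end{equation}
We bound the iterates through the imbalances $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$, as in \cite{ACGH,CLC,NRT}. Let
\[
\cK=\{x:\ f(x)\le f_0+1,\ \|D_j\|\le1\text{ for all }j\}.
\]

\begin{lemma}[Confinement]\label{lem:conf}
The set $\cK$ is compact. If $\bar\eta$ is small enough, every run with $f(x^0)\le f_0+1$ and all $\|D_j(x^0)\|\le\frac12$ stays in $\cK$ and satisfies
\begin{equation}\label{descent}
f(x^{k+1})\le f(x^k)-\tfrac12\eta_kg_k^2,\qquad g_{k+1}\le2g_k .
\end{equation}
\end{lemma}
\begin{proof}
The product $W$ is bounded on $\cK$. If $\cK$ were unbounded, a limit of normalized points would be a nonzero tuple with $W=0$ and all $D_j=0$. But $D_j=0$ for all $j$ implies that the layers have equal norms and that $WW^\top=(W_mW_m^\top)^m$, a contradiction.

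Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the $1$-neighborhood of $\cK$. Require $\bar\eta L\le1$, $\bar\eta\max_\cK g\le1$ and $4\bar\eta(f_0+1)\le1$. Then \eqref{descent} holds whenever $x^k\in\cK$. By \eqref{GT}, one step changes $D_j$ by exactly $\eta_k^2(G_{j+1}^\top G_{j+1}-G_jG_j^\top)$. The accumulated change is at most $\sum\eta_k^2g_k^2\le2\bar\eta(f_0+1)\le\frac12$, and the claim follows by induction.
\end{proof}

For fixed $\theta$ the lemma applies to all small $\alpha$. From now on all iterates lie in $\cK$.

\begin{lemma}[Length]\label{lem:len}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that the following holds for small $\delta$ and each $r\le r_*$. If gradient steps in $\cK$ satisfy $|f(x^k)-f_r|\le\delta$ for $k'\le k\le k''$, then $\sum_{k'\le k<k''}\eta_kg_k\le\omega(\delta)$.
\end{lemma}
\begin{proof}
Let $\Delta_k=|f(x^k)-f_r|$. For a nonzero step that does not cross the level $f_r$, the mean value theorem, (F1) and \eqref{descent} give
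\[
|\Delta_k^\vartheta-\Delta_{k+1}^\vartheta|\ \ge\ \vartheta\max\{\Delta_k,\Delta_{k+1}\}^{\vartheta-1}\cdot\tfrac12\eta_kg_k^2\ \ge\ \tfrac14c\vartheta\,\eta_kg_k .
\]
These bounds telescope on each side of the level. At most one step crosses it, and that step has length at most $2\sqrt{\bar\eta\delta}$ by \eqref{descent}.
\end{proof}

\section{The escape equation}
For $0\le r\le r_*$, let $\cZ_r$ be the space of tuples $\zeta=(\zeta_1,\dots,\zeta_m)$ with $\zeta_j\in\RR^{(n_j-r)\times(n_{j-1}-r)}$. Empty blocks are allowed throughout. Fix $r<r_*$. Let $S^\sd$ and $S^\sharp$ be obtained from $S$ by deleting the first $r$ and the first $r+1$ rows and columns, respectively. Put $s=s_{r+1}$ and $s^\sharp=\|S^\sharp\|_\op<s$. The small weights at the saddle of rank $r$ will follow the \emph{escape equation}
\begin{equation}\label{ode}
\dot\zeta=\nabla P(\zeta),\qquad P(\zeta):=\langle S^\sd,\zeta_m\cdots\zeta_1\rangle .
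\end{equation}
Write $\zeta=\rho\hat\zeta$, where $\hat\zeta$ lies on the sphere $\mathbb S=\{\|\zeta\|^2=m\}$. By homogeneity,
\begin{equation}\label{radial}
\dot\rho=\rho^{m-1}P(\hat\zeta),
\end{equation}
and $\hat\zeta$ follows the gradient ascent flow of $P|_{\mathbb S}$ in the time $d\tau=\rho^{m-2}dt$. Define the compact manifold
\[
\cM=\big\{(h_jh_{j-1}^\top)_{j=1}^m:\ \|h_j\|=1,\ h_0=\ee,\ h_m=\ee\big\}\subset\mathbb S .
\]
It is the orbit of $\bar\zeta:=(\ee\ee^\top,\dots,\ee\ee^\top)$ under rotations.

\subsection{Almost every configuration escapes}

\begin{lemma}\label{lem:sphere}
On $\cM$ we have $\nabla P(\zeta)=s\zeta$, and the Hessian of $P|_{\mathbb S}$ is negative semidefinite with kernel equal to the tangent space of $\cM$. At every other critical point of $P|_{\mathbb S}$ with $P>0$, the Hessian has a positive eigenvalue.
\end{lemma}
\begin{proof}
The gradient identity is immediate. Perturb $\bar\zeta$ by $\xi_j=\left(\begin{smallmatrix}a_j&b_j^\top\\c_j&E_j\end{smallmatrix}\right)$. The part of $P(\bar\zeta+\xi)$ that is quadratic in $\xi$ is
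\begin{equation}\label{quad}
s\sum_{i<j}a_ia_j+s\sum_{j<m}b_{j+1}^\top c_j+c_m^\top S^\sharp b_1 .
\end{equation}
Half the spherical Hessian is obtained by subtracting $\frac s2\|\xi\|^2$ and restricting to $\sum a_j=0$. It equals
\[
-s\sum_ja_j^2-\frac s2\sum_j\|E_j\|^2-\frac s2\sum_{j<m}\|b_{j+1}-c_j\|^2-\frac s2\big(\|b_1\|^2+\|c_m\|^2\big)+c_m^\top S^\sharp b_1 .
\]
Since $s^\sharp<s$, this form is nonpositive. It vanishes exactly on the infinitesimal rotations.

Now let $\nabla P(\zeta)=\mu\zeta$ on $\mathbb S$ with $\mu=P(\zeta)>0$. The identity $\zeta_{j+1}^\top\nabla_{j+1}P=(\nabla_jP)\zeta_j^\top$ gives $\zeta_{j+1}^\top\zeta_{j+1}=\zeta_j\zeta_j^\top$. Hence $\zeta_j=\sum_{i=1}^lv_ih_{j,i}h_{j-1,i}^\top$, with $v_i>0$ and orthonormal systems $(h_{j,i})_i$. The equations for $\zeta_1$ and $\zeta_m$ show that each $(h_{m,i},h_{0,i})$ is a singular pair of $S^\sd$ with a positive singular value $s_{(i)}$.

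If $l\ge2$, vary $v_1^2,v_2^2$ with their sum fixed. Then $P=\sum s_{(i)}(v_i^2)^{m/2}$ has positive second derivative, because $m>2$. If $l=1$ and $\zeta\notin\cM$, then $s_{(1)}<s$. Turning both end vectors towards $\ee$ by an angle $\varphi$ gives $P=s_{(1)}\cos^2\varphi+s\sin^2\varphi$, which also has positive second derivative.
\end{proof}

Let $\cU_r\subset\cZ_r$ consist of the points $\zeta$ whose trajectory under \eqref{ode} blows up at a finite time $t_*(\zeta)$, with $\hat\zeta$ converging to a point of $\cM$.

\begin{lemma}\label{lem:escape}
The set $\cU_r$ is open and has full measure, and $t_*$ is continuous on it.
\end{lemma}
\begin{proof}
The polynomial $P$ is affine in each scalar variable, so it is harmonic and \eqref{ode} preserves volume. Let $\mathcal B$ be the compact set of points whose forward trajectories stay in a given closed ball, and let $\Phi$ be the time-one map. Then $\Phi(\mathcal B)\subset\mathcal B$, and the two sets have the same volume. Therefore
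\[
\int_{\mathcal B}P\circ\Phi=\int_{\Phi(\mathcal B)}P=\int_{\mathcal B}P .
\]
But $P\circ\Phi>P$ outside the null set $\{\nabla P=0\}$. Hence $\mathcal B$ is null, and almost every trajectory is unbounded.

By \eqref{radial}, an unbounded trajectory has $P(\hat\zeta)>0$ at some time. As $P(\hat\zeta)$ is nondecreasing, $\rho$ then blows up in finite time. Moreover $\tau\to\infty$, because $d\log\rho/d\tau$ is bounded. By (F1), (F2) and Lemma \ref{lem:sphere}, $\hat\zeta$ converges to a point of $\cM$ for almost every start.

The manifold $\cM$ has arbitrarily small forward invariant neighborhoods that it attracts, by Lemma \ref{lem:sphere} and (F3). In such a neighborhood $\dot\rho\ge\frac s2\rho^{m-1}$, so the time remaining until blow-up is $O(\rho^{2-m})$. Continuous dependence on initial conditions now gives openness and the continuity of $t_*$.
\end{proof}

\subsection{What an escape leaves behind}
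Matrices $\zeta_j$ with positive leading entries $w_j$ can be written uniquely as
\begin{equation}\label{schur}
\zeta_j=w_j\begin{pmatrix}1\\\phi_j\end{pmatrix}\begin{pmatrix}1\\\psi_j\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\zeta_j^\sharp\end{pmatrix}.
\end{equation}
Thus $\zeta^\sharp\in\cZ_{r+1}$ is the tuple of Schur complements. We say that a tuple has \emph{width one} if each $\zeta_j$ is a multiple of $h_jh_{j-1}^\top$ for some vectors $h_0,\dots,h_m$.

\begin{lemma}[Remainder map]\label{lem:rem}
Let $\zeta\in\cU_r$, and rotate it so that its limiting direction is $\bar\zeta$. Its trajectory stays within a bounded distance of the tuples of width one, and the limit
\[
\Psi_r(\zeta):=\lim_{t\uparrow t_*(\zeta)}\zeta^\sharp(t)\in\cZ_{r+1}
\]
exists. It is well defined up to a rotation. Near each point of $\cU_r$, the rotations can be chosen so that $\Psi_r$ is a $C^1$ submersion.
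\end{lemma}
\begin{proof}
We change coordinates so that the blow-up becomes convergence to an equilibrium. Put
\[
\kappa=\frac1{w_1},\qquad y=\Big(\frac{w_2}{w_1},\dots,\frac{w_m}{w_1},\psi_1,\phi_1,\dots,\phi_m\Big),\qquad \nu=(\zeta^\sharp,\chi),
\]
where $\chi_j=w_1(\psi_{j+1}-\phi_j)$ for $1\le j<m$. With $z=\kappa\nu$, the pair $(y,z)$ is a chart for the direction of $\zeta$, and $\{z=0\}$ is the set of tuples of width one. This set is invariant under \eqref{ode}: for fixed $h_1,\dots,h_{m-1}$ such tuples form a linear space that contains its own gradients of $P$. In the time $d\tau=w_1^{m-2}dt$, homogeneity therefore gives $\kappa'=-\mu(y,z)\kappa$, $y'=F(y,z)$ and $z'=F_1(y,z)z$, with smooth $\mu,F,F_1$. Setting $\Gamma=F_1+\mu I$, we obtain
\begin{equation}\label{compact}
\kappa'=-\mu(y,\kappa\nu)\,\kappa,\qquad y'=F(y,\kappa\nu),\qquad \nu'=\Gamma(y,\kappa\nu)\,\nu .
\end{equation}
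This system is smooth across $\kappa=0$.

At the direction $\bar\zeta$ we have $\mu=s$. To first order in a perturbation $\xi$, we have $\zeta_j^\sharp=E_j$ and $\chi_j=b_{j+1}-c_j$. By \eqref{quad}, the linearized flow has $E_j'=0$ for all $j$, and $c_j'=sb_{j+1}$, $b_{j+1}'=sc_j$ for $j<m$. Hence $\Gamma=\diag(0,-sI)$ there. By rotational symmetry, $\Gamma$ is similar to this matrix at the nearby directions in $\cM$. Consequently
\[
\cE=\{(0,y,\nu):\ (y,0)\in\cM,\ \Gamma(y,0)\nu=0\}
\]
is, over a neighborhood of $\bar\zeta$, a manifold of equilibria with coordinates $(\phi_1,\dots,\phi_{m-1},\zeta^\sharp)$. On $\cE$ the Jacobian of \eqref{compact} is block triangular, with diagonal blocks $-\mu$, $\partial_yF$ and $\Gamma$. The middle block is the linearization of the direction flow restricted to $\{z=0\}$. By Lemma \ref{lem:sphere} it has $\dim\cM$ zero eigenvalues, and its other eigenvalues are negative. So (F3) applies to $\cE$.

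Along the given trajectory, $\kappa\to0$ and the direction tends to $\bar\zeta$ exponentially in $\tau$. Hence $\nu'=(\diag(0,-sI)+O(e^{-c\tau}))\nu$. By Gr\"onwall's inequality $\nu$ is bounded. It follows that $\zeta^\sharp$ converges and $\chi\to0$, so the trajectory converges to a point of $\cE$. Replacing $\nu$ by $0$ moves $\zeta(t)$ by $O(\|\nu\|)$, which proves the distance claim. Two rotations taking the limiting direction to $\bar\zeta$ differ by matrices $\diag(1,U_j)$, and these act on $\zeta^\sharp$ by a rotation.

Near $\cE$, the limit map of (F3) is a $C^1$ retraction onto $\cE$, hence a submersion. Composing it with a finite-time flow map shows that
\[
\tilde\zeta\longmapsto(\phi^\infty,\zeta^{\sharp,\infty})=\text{the limit of }(\phi_1,\dots,\phi_{m-1},\zeta^\sharp)
\]
is a $C^1$ submersion for $\tilde\zeta$ near $\zeta$. In particular $\zeta^{\sharp,\infty}$ is a submersion on the submanifold $\{\phi^\infty=0\}$, which contains $\zeta$. Choose the normalizing rotation as a smooth function of $\phi^\infty$ that is the identity at $\phi^\infty=0$. Then $\Psi_r$ is $C^1$ and agrees with $\zeta^{\sharp,\infty}$ on this submanifold. It is therefore a submersion near $\zeta$.
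\end{proof}

Define $\cG_{r_*}=\cZ_{r_*}$ and, going backwards, $\cG_r=\{\zeta\in\cU_r:\Psi_r(\zeta)\in\cG_{r+1}\}$.

\begin{corollary}\label{cor:good}
Each $\cG_r$ is rotation invariant, open and of full measure.
\end{corollary}
\begin{proof}
Use backward induction with Lemmas \ref{lem:escape} and \ref{lem:rem}. The preimage of a null set under a submersion is null.
\end{proof}

The set in Theorem \ref{thm:main} is $\cG=\cG_0$. For $\theta\in\cG$, the transition times are given by
\begin{equation}\label{times}
\zeta^{(0)}=\theta,\qquad \zeta^{(r+1)}=\Psi_r(\zeta^{(r)}),\qquad t_{r+1}=t_r+t_*(\zeta^{(r)}).
\end{equation}

\section{Sequential analysis of gradient descent}
As in the SLO analysis \cite{ZH}, we divide a run into epochs and use a local model in each. Here an epoch raises the rank by one.

\subsection{Preliminary results near a saddle}
Fix $r\le r_*$. In every layer, call the first $r$ coordinates \emph{active} ($\sa$) and the others \emph{dormant} ($\sd$), following the terminology of \cite{AGF}. Superscripts select row and column blocks, and a dot selects all rows or all columns. Let $Z_j=W_j^{\sd\sd}$. The weights attached to the dormant neurons of hidden layer $j$ form the matrix $\Theta_j$ below. With $+$ marking the next iterate, \eqref{GT} gives the exact recursion
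\begin{equation}\label{neuron}
\Theta_j^+=(I+\eta\cT_j)\Theta_j,\qquad \Theta_j:=\begin{pmatrix}(W_j^{\sd\cdot})^\top\\W_{j+1}^{\cdot\sd}\end{pmatrix},\qquad \cT_j:=\begin{pmatrix}0&T_j^\top\\T_j&0\end{pmatrix}.
\end{equation}
Let $V$ collect the entries of $x$ that occur in some $\Theta_j$, and put $\rho=\|V\|/\sqrt m$. Thus $V$ consists of $Z$ and some off-diagonal blocks. We regard $\cZ_r$ as the subspace where those blocks vanish, and set $P(V)=P(Z)$. Finally, let $u=\|R^{\sa\sa}\|+\|R^{\sa\sd}\|+\|R^{\sd\sa}\|$.

Setting $V$ to zero gives a product of rank at most $r$. Since $W^{(r)}$ is the unique best such product, on $\cK$ we have
\begin{equation}\label{near}
f\ge f_r-C\rho,\qquad\text{and}\qquad W\to W^{(r)}\ \text{ as }\ \max\{\rho,f-f_r\}\to0 .
\end{equation}

\begin{lemma}[Local model]\label{lem:local}
Let $x\in\cK$.
\begin{enumerate}
\item[(a)] If $W$ is close enough to $W^{(r)}$, then $u=O(g)$.
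\item[(b)] If $\max\{\rho,f-f_r\}$ is small enough, then $W_1^{\cdot\sd}$ and $W_m^{\sd\cdot}$ are $O(\rho+g)$, and
\begin{align}
T_j&=\diag\big(0,\ Z_{m:j+2}^\top S^\sd Z_{j-1:1}^\top\big)+O(g+\rho^{m-1}),\label{Tmodel}\\
-\nabla_Vf&=\nabla P(V)+O\big(\rho(g+\rho^{m-1})\big).\label{Vmodel}
\end{align}
\item[(c)] Under the condition of (b), with $A=W_{m-1:1}$ and $B=W_{m:2}$,
\[
W_{m-1:2}=A^{\cdot\sa}(W^{\sa\sa})^{-1}B^{\sa\cdot}+M',\qquad \|M'\|_\op\le\|Z_{m-1:2}\|_\op+O(\rho^{m-1}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Both $RW^\top=G_mW_m^\top$ and $W^\top R=W_1^\top G_1$ are $O(g)$. Also $R^{\sa\sd}=-W^{\sa\sd}\Lambda^{\sd\sd}$ and $R^{\sd\sa}=-W^{\sd\sa}\Lambda^{\sa\sa}$. Let $E=g+u\|W-W^{(r)}\|$. The $\sa\sa$ block of $RW^\top$ gives $R^{\sa\sa}=O(E)$. The $\sd\sa$ block of $RW^\top$ and the $\sa\sd$ block of $W^\top R$ give, for the entries with $i\le r<l$,
\[
s_i[W]_{li}-s_l[W]_{il}=O(E),\qquad \frac{s_i\lambda_l}{\lambda_i}[W]_{il}-s_l[W]_{li}=O(E).
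\]
This system has determinant $s_i^2\lambda_l/\lambda_i-s_l^2>0$. If $l>\min\{n_0,n_m\}$, only one unknown and one equation remain, with $s_l=0$. Hence $u=O(E)$, and the term containing $u$ can be absorbed.

(b) By \eqref{near}, $W^{\sa\sa}$ has a bounded inverse. For a hidden layer $j$ we have $W^{\sa\sa}=W_{m:j+1}^{\sa\sa}W_{j:1}^{\sa\sa}+O(\rho^2)$, so both factors have bounded inverses too.

Take $v\in\RR^{n_1}$, let $w=B^{\sa\cdot}v$, and split $W_{j:2}v$ into its active part $a_j$ and its dormant part $z_j$. Since $W_{m:j+1}^{\sa\sd}=O(\rho)$, the equation $w=W_{m:j+1}^{\sa\sa}a_j+W_{m:j+1}^{\sa\sd}z_j$ gives $a_j=O(\|w\|+\rho\|z_j\|)$. For $j+1<m$ we also have $z_{j+1}=Z_{j+1}z_j+O(\rho\|a_j\|)$. By induction,
\begin{equation}\label{prop}
W_{j:2}v=\begin{pmatrix}0\\Z_{j:2}v^\sd\end{pmatrix}+O\big(\|B^{\sa\cdot}v\|+\rho^j\|v^\sd\|\big),\qquad1\le j<m .
\end{equation}
Apply this to the columns of $W_1^{\cdot\sd}$, for which $B^{\sa\cdot}v=O(u)$. Then repeat the argument for the transposed network. For $1\le j<m$ we obtain
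\[
W_{j:1}^{\cdot\sd}=\begin{pmatrix}0\\Z_{j:1}\end{pmatrix}+O(u+\rho^{j+1}),\qquad W_{m:j+1}^{\sd\cdot}=(0,\ Z_{m:j+1})+O(u+\rho^{m-j+1}).
\]
It follows that $W^{\sd\sd}=O(u+\rho^m)$, and so $R=\diag(0,S^\sd)+O(u+\rho^m)$. Substituting into the definition of $T_j$ and using (a) proves \eqref{Tmodel}. Then \eqref{GT} gives \eqref{Vmodel}.

(c) For $v\in\RR^{n_1}$, let $v'=v-W_1^{\cdot\sa}(W^{\sa\sa})^{-1}B^{\sa\cdot}v$. Then $M'v=W_{m-1:2}v'$, $B^{\sa\cdot}v'=0$ and $(v')^\sd=v^\sd+O(\rho\|v\|)$. Apply \eqref{prop} to $v'$.
\end{proof}

\subsection{One epoch}
We now consider sequences of runs with $\alpha\to0$. The index of the sequence is suppressed, and iteration numbers such as $k_0$ may depend on it.

\begin{definition}
A sequence of runs has \emph{seed} $\zeta\in\cZ_r$ at level $r$ and iteration $k_0$ if, after a rotation of each run, the iterates $x^{k_0}$ satisfy
\[
f\to f_r,\qquad V=O(\alpha),\qquad Z/\alpha\to\zeta .
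\]
\end{definition}

\begin{lemma}[Per-epoch progress]\label{lem:epoch}
Let $r<r_*$, and suppose that a sequence of runs has seed $\zeta\in\cU_r$ at level $r$ and iteration $k_0$.
\begin{enumerate}
\item[(a)] For each $t<t_*(\zeta)$, we have $W(x^k)\to W^{(r)}$ uniformly over $0\le t(k)-t(k_0)\le t$.
\item[(b)] For each $\delta>0$, a subsequence has a seed at level $r+1$ and some iteration $k_3$. This seed is within $\delta$ of a rotation of $\Psi_r(\zeta)$, and $|t(k_3)-t(k_0)-t_*(\zeta)|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rotate the dormant coordinates so that the limiting direction of $\zeta$ is $\bar\zeta$. It suffices to prove (b) for small $\delta$, with $O(\delta)$ in place of $\delta$. Implied constants may depend on $\zeta$ and on the bound for $V/\alpha$ at $k_0$, but not on $\delta$ or $\alpha$ unless stated. We pass to subsequences freely. Write $\hat V=V/\rho$ and $\beta=\max_j\sigma_2(\Theta_j)$, with $\sigma_2=0$ for a single column. \vspace{0.15cm}

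\noindent\textbf{Step 1: the plateau.} We may assume that $V/\alpha$ converges at $k_0$. While $v=V/\alpha$ stays in a fixed bounded set, \eqref{Vmodel} gives
\[
v^+=v+\eta\alpha^{m-2}\nabla P(v)+O(\eta g+\eta\alpha^{m-1}),
\]
with a constant depending on that set. During this period $f\to f_r$ uniformly, by \eqref{near} and descent. Hence $\sum\eta_kg_k\to0$ by Lemma \ref{lem:len}. The recursion is thus an Euler scheme for \eqref{ode} whose mesh and accumulated error tend to zero. By the discrete Gr\"onwall inequality, $Z/\alpha$ converges to the trajectory of $\zeta$, uniformly on compact subsets of $[0,t_*(\zeta))$. The other blocks of $V/\alpha$ are constant in the limit. With \eqref{near}, this proves (a).

Choose a fixed interval of rescaled times close to $t_*(\zeta)$. On it $\sum\eta_k$ has order $\alpha^{2-m}\ge\alpha^{-1}$, so some iteration $k_1$ in the interval has $g\le\alpha$. If the interval is close enough to $t_*(\zeta)$, Lemma \ref{lem:rem} shows that $|t(k_1)-t(k_0)-t_*(\zeta)|\le\delta$ and that, at $k_1$,
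\begin{equation}\label{entry}
\|\hat V-\bar\zeta\|\le\delta,\qquad \|Z^\sharp/\alpha-\Psi_r(\zeta)\|\le\delta,\qquad \beta=O(\alpha),\qquad \rho\ge\alpha/\delta,\qquad\rho\to0 .
\end{equation}
For the bound on $\beta$, note that $V/\alpha$ is within a bounded distance of a tuple of width one, for which every $\Theta_j$ has rank at most one. \vspace{0.15cm}

\noindent\textbf{Step 2: growth to a fixed size.} Let $\rho_*\in(0,\delta]$ be a constant, and let $k_2$ be the first iteration after $k_1$ with $\rho\ge\rho_*$. By \eqref{neuron}, $\rho=O(\rho_*)$ on $[k_1,k_2]$. By \eqref{near} and Lemma \ref{lem:len}, we can fix $\rho_*$ so small that $\sum_{k_1\le k<k_2}\eta_kg_k\le\delta$. Define
\[
\tau=\eta\rho^{m-2},\qquad \gamma=\dist(\hat V,\cM),\qquad b=\eta(g+\rho^{m-1}),\qquad e=\tau\gamma+b .
\]
By \eqref{Vmodel}, $V^+=\rho(\hat V+\tau\nabla P(\hat V)+O(b))$. While $\gamma$ is below a small constant $\gamma_0$, this gives
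\begin{equation}\label{three}
\rho^+=\rho(1+s\tau+O(e)),\qquad \hat V^+-\hat V=O(e),\qquad \gamma^+\le(1-c\tau)\gamma+O(b).
\end{equation}
The first two relations follow from $\nabla P(\hat V)=s\hat V+O(\gamma)$. For the third, let $\hat V_0$ be the nearest point of $\cM$, and let $H$ be the spherical Hessian there. Let $\xi$ be the projection of $\hat V-\hat V_0$ on the tangent space of the sphere, so that $\xi$ is normal to $\cM$. Then
\[
\hat V^+-\hat V=\tau H\xi+O\big(\tau\gamma(\gamma+\tau)+b\big).
\]
By Lemma \ref{lem:sphere}, $H$ is negative definite normal to $\cM$; on the additional blocks of $V$ it equals $-sI$. This proves the third relation.

The first relation gives $\rho^+-\rho\ge\frac s2\eta\rho^{m-1}-O(\eta g)$. Summing it yields $\sum\eta\rho^{m-1}=O(\delta)$, so $\sum b=O(\delta)$. Summing the third relation then gives $\gamma=O(\delta)$ and $\sum\tau\gamma=O(\delta)$. For small $\delta$, the condition $\gamma\le\gamma_0$ therefore persists until $k_2$. On $[k_1,k_2]$ we conclude that
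\begin{equation}\label{sums}
\sum_{k_1\le k<k_2} e_k=O(\delta),\qquad \hat V_k=\bar\zeta+O(\delta),\qquad \rho_k=(1+O(\delta))\,\rho_{k_1}\prod_{k_1\le i<k}(1+s\tau_i).
\end{equation}
The product formula gives $\sum\eta_k=\sum\tau_k\rho_k^{2-m}=O(\rho_{k_1}^{2-m})$. Hence $k_2$ is finite and $t(k_2)-t(k_1)=O(\delta)$. \vspace{0.15cm}

\noindent\textbf{Step 3: the remainder is preserved.} Write $\hat V_0=(h_jh_{j-1}^\top)_j$. By \eqref{Tmodel},
\begin{equation}\label{rankone}
\eta T_j=s\tau\,\diag(0,h_{j+1}h_{j-1}^\top)+O(e).
\end{equation}
The two largest singular values of $I+\eta\cT_j$ are thus at most $1+s\tau+O(e)$ and $1+O(e)$. The product $\sigma_1\sigma_2$ is submultiplicative. By \eqref{neuron} and \eqref{three}, one step increases $\sigma_1(\Theta_j)\sigma_2(\Theta_j)/\rho$ by a factor of at most $1+O(e)$. Since $\sigma_1(\Theta_j)$ is comparable to $\rho$, we get $\beta=O(\alpha)$ on all of $[k_1,k_2]$.

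Decompose $Z_j$ as in \eqref{schur}. By \eqref{sums}, $w_j$ is comparable to $\rho$ and $\phi_j,\psi_j=O(\delta)$. With $N(\phi)=\binom{-\phi^\top}{I}$,
\begin{equation}\label{frames}
N(\phi_j)^\top Z_j=(0,\ Z_j^\sharp),\qquad Z_jN(\psi_j)=\begin{pmatrix}0\\Z_j^\sharp\end{pmatrix}.
\end{equation}
If $a^\top$ is a row of a matrix $\Theta$ and $v\perp a$ is a unit vector, then $\|a\|\|\Theta v\|\le\sigma_1(\Theta)\sigma_2(\Theta)$. Indeed, the left side is at most the area spanned by $\Theta a/\|a\|$ and $\Theta v$. Both $w_j(1,\phi_j^\top)$ and $w_{j+1}(1,\psi_{j+1}^\top)$ are rows of $\Theta_j$. Therefore
\begin{equation}\label{small}
\Theta_jN(\phi_j)=O(\alpha),\qquad \Theta_jN(\psi_{j+1})=O(\alpha).
\end{equation}
For $j<m$, \eqref{frames} and \eqref{GT} give the exact formula
\[
(Z_j^\sharp)^+-Z_j^\sharp=N(\phi_j)^\top(Z_j^+-Z_j)N(\psi_j^+)=\big(W_{j+1}^{\cdot\sd}N(\phi_j)\big)^\top\big(\eta T_j^{\cdot\sd}N(\psi_j^+)\big).
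\]
The first factor is $O(\alpha)$ by \eqref{small}. Since $\psi_j$ is a smooth function of $\hat V$, and $h_{j-1}^\top N(\psi_j)=0$ at $\hat V_0$, we have $h_{j-1}^\top N(\psi_j^+)=O(\gamma+e)$. So the second factor is $O(e)$ by \eqref{rankone}. For $j=m$, the formula $N(\phi_m^+)^\top(Z_m^+-Z_m)N(\psi_m)$ and the second bound in \eqref{small} give the same estimate. Summing and using \eqref{entry}, we find $Z^\sharp/\alpha=\Psi_r(\zeta)+O(\delta)$ at $k_2$.

At $k_2$, orthonormalize the columns of $N(\phi_j)$ to get $Q_j=N(\phi_j)(I+O(\delta))$ for $1\le j<m$. Put $Q_0=\binom0I$ and $Q_m=\binom0I$. We take the columns of the $Q_j$ as the dormant basis at level $r+1$, and denote the corresponding weights by $V^{\rm new}$ and $Z_j^{\rm new}=Q_j^\top Z_jQ_{j-1}$. Then
\begin{equation}\label{new}
V^{\rm new}=O(\alpha),\qquad Z^{\rm new}/\alpha=\Psi_r(\zeta)+O(\delta)\qquad\text{at }k_2 .
\end{equation}
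The first claim is \eqref{small}. The second follows from \eqref{frames} for $j<m$. For $j=m$, use also $Q_m=N(\phi_m)+O(\delta)$ and $Z_mQ_{m-1}=O(\alpha)$. \vspace{0.15cm}

\noindent\textbf{Step 4: alignment with the data.} Let $p$ consist of the columns of $W_1$ after the first $r+1$, and let $q$ consist of the rows of $W_m$ after the first $r+1$. Let $\Lambda^\sharp$ be the corresponding block of $\Lambda$, and put $M=W_{m-1:2}$. Since $S$ and $\Lambda$ are diagonal, the update is exactly $(p,q)^+=(I-\eta\cH)(p,q)$, where
\[
\cH(p,q)=\big(B^\top Bp\Lambda^\sharp-M^\top q^\top S^\sharp,\ \ qA\Lambda A^\top-S^\sharp p^\top M^\top\big).
\]
With $A,B,M$ held fixed, $\cH$ is a symmetric operator with quadratic form
\[
\|Bp(\Lambda^\sharp)^{1/2}\|^2+\|qA\Lambda^{1/2}\|^2-2\langle S^\sharp,qMp\rangle .
\]
It is bounded on $\cK$, and we take $\bar\eta$ small enough that $\bar\eta\cH\preceq I$ there, for every $r$. Split $M$ as in Lemma \ref{lem:local}(c). The first part contributes to $\langle S^\sharp,qMp\rangle$ at most
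\[
\|S^\sharp(\Lambda^\sharp)^{-1/2}\|_\op\,\|(\Lambda^{\sa\sa})^{-1/2}(W^{\sa\sa})^{-1}\|_\op\cdot\|qA\Lambda^{1/2}\|\,\|Bp(\Lambda^\sharp)^{1/2}\| .
\]
Near $W^{(r)}$, the product of the two operator norms is less than one by Assumption \ref{ass}. This part is therefore absorbed by the two squares, and $\cH\succeq-s^\sharp\|M'\|_\op I$. On $[k_1,k_2)$ it follows that
\[
\|(p,q)^+\|\le\big(1+s^\sharp\tau+O(e)\big)\|(p,q)\| .
\]
At $k_1$ we have $(p,q)=O(\rho+g)=O(\rho)$ by Lemma \ref{lem:local}(b). Also $\sum\tau_k\to\infty$, because $\rho_{k_1}\to0$ and $\rho_{k_2}\ge\rho_*$. Comparing with \eqref{sums} and using $s^\sharp<s$, we conclude that $(p,q)\to0$ at $k_2$. \vspace{0.15cm}

\noindent\textbf{Step 5: descent to the next saddle.} Work in the bases chosen in Step 3. Along a subsequence, $x^{k_2+i}\to\bar x^i$ and $\eta_{k_2+i}$ converges for every fixed $i\ge0$. The limit is a sequence of gradient steps in $\cK$ with stepsizes in $[\underline\eta,\bar\eta]$. By \eqref{new} and Step 4, every layer of $\bar x^0$ is supported in its leading $(r+1)\times(r+1)$ block. Gradient steps preserve this property.

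By \eqref{Vmodel} and \eqref{sums}, $g\ge c\rho_*^{m-1}$ at $k_2$. Hence $f(\bar x^1)<f(\bar x^0)\le f_r$. For $i\ge1$, the products $W(\bar x^i)$ thus stay a positive distance away from the matrices of rank at most $r$, and their leading blocks have bounded inverses. Since $RW^\top=O(g)$, the leading block of $R(\bar x^i)$ is $O(g(\bar x^i))$; here the constants may depend on $\delta$. By \eqref{descent}, $g(\bar x^i)\to0$. So $W(\bar x^i)\to W^{(r+1)}$, and Lemma \ref{lem:len} gives $\sum_ig(\bar x^i)<\infty$.

Because $m\ge3$, each $T_j$ contains at least one layer as a factor. Hence $T_j(\bar x^i)$ is supported in its leading block and is $O(g(\bar x^i))$. Now apply \eqref{neuron} at level $r+1$. Along a further subsequence, $V^{\rm new}/\alpha$ converges at each iteration $k_2+i$. The limits are bounded uniformly in $i$, by the summability just proved. Their $Z^{\rm new}$ blocks do not depend on $i$, by the support property. Finally, take $k_3=k_2+i$ with $i\to\infty$ slowly enough. Then $f\to f_{r+1}$, $V^{\rm new}/\alpha$ is bounded, $Z^{\rm new}/\alpha$ has the same limit as at $k_2$, and $t(k_3)-t(k_2)\to0$. With \eqref{new}, this proves (b).
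\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $\theta\in\cG$ and define the times by \eqref{times}.

\noindent\textbf{Proof of (ii).} If the claim fails, there are runs with $\alpha\to0$ and iterations $k$ with $t(k)\in J$ for which $W(x^k)$ stays away from $W^{(r)}$. These runs have seed $\theta$ at level $0$ and iteration $0$. Apply Lemma \ref{lem:epoch}(b) $r$ times. The sets $\cG_l$ are open, and $t_*$ and $\Psi_l$ are continuous up to rotations. We may therefore choose the tolerances, starting from the last, so that a subsequence has a seed at level $r$ arbitrarily close to $\zeta^{(r)}$, at rescaled times arbitrarily close to $t_r$. If $r<r_*$, Lemma \ref{lem:epoch}(a) gives a contradiction. If $r=r_*$, descent gives $f(x^k)\to f^*$, so $W(x^k)\to W^{(r_*)}$, again a contradiction.

\noindent\textbf{Proof of (i).} Fix a small $\delta_0>0$. By (ii), for $\alpha\le\alpha_0$ every run has $f\le f^*+\delta_0$ at an iteration with $t(k)\le t_{r_*}+2$. If $\delta_0$ is small enough, the rest of the run has finite length by Lemma \ref{lem:len}, so it converges. Its limit is stationary by \eqref{descent}, and has value $f^*$ by (F1).

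\noindent\textbf{Proof of (iii).} Here $r_*=\min_jn_j$, so $\rank W\le r_*$. Take $r=r_*$ in the block notation. Near $W^{(r_*)}$ we have $W^{\sd\sd}=W^{\sd\sa}(W^{\sa\sa})^{-1}W^{\sa\sd}=O(u^2)$. By Lemma \ref{lem:local}(a),
\[
f-f^*=\tfrac12\big\|(W-W^{(r_*)})\Lambda^{1/2}\big\|^2-\langle S^{\sd\sd},W^{\sd\sd}\rangle=O(u^2)=O(g^2).
\]
For small $\delta_0$, this holds on all of $\cK\cap\{f\le f^*+\delta_0\}$. The run enters this set within $(t_{r_*}+2)\alpha^{2-m}/\underline\eta$ iterations. From then on, \eqref{descent} reduces $f-f^*$ by a fixed factor at each step. \qed

\section{Comparison and tightness}
\noindent\textbf{General bounds.} The objective \eqref{prob} has degree $2m$. For the target $\|\nabla f\|^2\le\epsilon$, the bounds of \cite{ZH} are $O(\epsilon^{-m})$ without acceleration and $\tilde O(\epsilon^{-3m/4})$ with it. They hold for all data and all starting points. Under the hypotheses of Theorem \ref{thm:main}(iii), the radius is bounded, the dependence on $\epsilon$ is logarithmic, and the limit is globally optimal.\vspace{0.15cm}

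\noindent\textbf{The plateau length is exact.} Fix a constant stepsize $\eta\le\bar\eta$, a direction $\theta\in\cG$ and $0<\epsilon<f_{r_*-1}-f^*$. By Theorem \ref{thm:main}(ii) and descent, the first iteration with $f-f^*\le\epsilon$ is
\[
\frac{t_{r_*}+o(1)}{\eta\,\alpha^{m-2}}\qquad(\alpha\to0).
\]
A run with a fixed budget can thus end on a plateau even though it would later converge. This agrees with the exponential dependence on depth found in \cite{Sha} for scalar networks.\vspace{0.15cm}

\noindent\textbf{Some directions must be excluded.} Let all widths be one, $X=Y=1$ and $\theta=(1,\dots,1,-1)$. Then $x^k=w_k\theta$ with $w_{k+1}=w_k-\eta_k(1+w_k^m)w_k^{m-1}$. For every small $\alpha$, the run converges to the saddle at the origin.

\section{Conclusion}
For aligned data with spectral gaps, gradient descent from a small generic initialization trains a linear network of any depth $m\geq3$ and any widths to global optimality, one rank at a time. The result has three limits. We give no explicit bound on $\alpha_0$, and we do not settle the conjecture of \cite{CLC}, which concerns initializations of every size. We do not treat unaligned covariances, for which Steps 4 and 5 of Lemma \ref{lem:epoch} would need a different argument. Finally, the bounded stepsizes in \eqref{gd} exclude the normalized Armijo search of \cite{ZH}, whose long steps may shorten the plateaus.

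\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{AMG} E. M. Achour, F. Malgouyres, S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. \emph{JMLR} 25, 2024.
\bibitem{ACGH} S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf. Inference} 11, 2022.
\bibitem{BH} P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 1989.
\bibitem{CLC} Y. Chitour, Z. Liao, R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
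\bibitem{DH} S. S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
\bibitem{Eft} A. Eftekhari. Training linear neural networks: non-local convergence and complexity results. \emph{ICML}, 2020.
\bibitem{Fen} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations} 31, 1979.
\bibitem{GBL} G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. \emph{NeurIPS}, 2019.
\bibitem{JGSHG} A. Jacot, F. Ged, B. \c{S}im\c{s}ek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity. arXiv:2106.15933.
\bibitem{JLLDL} J. Jin, Z. Li, K. Lyu, S. S. Du, J. D. Lee. Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
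\bibitem{Kaw} K. Kawaguchi. Deep learning without poor local minima. \emph{NeurIPS}, 2016.
\bibitem{KH} A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.
\bibitem{AGF} D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. Preprint, 2025.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{LLL} Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem{LXGFD} M. Luo, W. Xu, X. Gao, M. Fazel, S. S. Du. Global convergence of four-layer matrix factorization under random initialization. Preprint, 2025.
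\bibitem{NRT} G. M. Nguegnang, H. Rauhut, U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040.
\bibitem{SMG} A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
\bibitem{Sha} O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. \emph{COLT}, 2019.
\bibitem{YGG} D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
\bibitem{ZH} J. Zhang, M. Hong. First-order algorithms without Lipschitz gradient: a sequential local optimization approach. arXiv:2010.03194.
\bibitem{ZP} S. Y. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\end{thebibliography}

\end{document}
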